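\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}
\hypersetup{colorlinks,allcolors=black}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\perm}{\mathrm{perm}}
\newcommand{\sgn}{\mathrm{sgn}}

\begin{document}

\title{Gaussian estimates of the permanent without Wick's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be a real $M\times M$ matrix, and let $C$ be a $2M\times 2M$
covariance matrix whose two diagonal blocks are diagonal and whose upper
right block is $A$. Mukerji and Yang proved that the product of the
coordinates of a sample from $\mathcal N(0,C)$, averaged over $N$
independent samples, gives an estimate $S_N$ with
\[
P(|S_N-\perm(A)|>t)\le \frac{3^M}{t^2N}\prod_{i=1}^{2M}C_{ii}.
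\]
We give a short, self-contained proof. In suitable coordinates, the
expectation of the product is found by linearity and a check of two cases,
as in Glynn's formula. Neither Wick products nor Wick's theorem is needed.
The same lemma shows that replacing the first $M$ coordinates by their
signs, suitably scaled, lowers the constant $3$ to $\pi/2$, with the same
samples and the same order of running time.
\end{abstract}

\section{Introduction}

For an $M\times M$ matrix $A$, the permanent is the sum
\[
\perm(A)=\sum_{\sigma}\prod_{i=1}^M A_{i\sigma(i)}
\]
over the permutations $\sigma$ of $\{1,\dots,M\}$. Valiant \cite{V} proved
that its exact evaluation is $\#P$-hard. Jerrum, Sinclair and Vigoda
\cite{JSV} gave a randomized polynomial time approximation with small
relative error when the entries are non-negative. For general entries,
Gurvits \cite{G} obtained additive error $\epsilon\|A\|^M$, with high
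probability, in time $O(M^2/\epsilon^2)$, where $\|A\|$ is the operator
norm. In the presentation of Aaronson and Hance \cite{AH}, his algorithm
samples Glynn's formula \cite{Gl},
\begin{equation}\label{glynn}
\perm(A)=\Big\langle \prod_{i=1}^M x_i\prod_{j=1}^M (Ax)_j\Big\rangle ,
\end{equation}
where $x$ is uniform on $\{-1,1\}^M$ and $\langle\cdot\rangle$ denotes
expectation.

Mukerji and Yang \cite{MY} proposed sampling a Gaussian field instead. Let
$A$ be real, and let $D_1,D_2$ be any diagonal matrices for which
\begin{equation}\label{C}
C=\begin{bmatrix}D_1&A\\ A^T&D_2\end{bmatrix}
\end{equation}
is positive semidefinite. The matrix $C$ may be singular. We write
\[
(X_1,\dots,X_M,Y_1,\dots,Y_M)\sim\mathcal N(0,C),
\qquad \Delta=\prod_{i=1}^{2M}C_{ii}.
\]
Their main theorem is the following.

\begin{theorem}[Mukerji--Yang]\label{main}
Let $A$ be a real $M\times M$ matrix and let $C$ be positive semidefinite
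of the form \eqref{C}. The product $\mu=X_1\cdots X_MY_1\cdots Y_M$ has
expectation $\perm(A)$. Given $N$ independent samples from
$\mathcal N(0,C)$, its empirical mean $S_N$ can be computed in time
$O(MN)$, and for every $t>0$,
\begin{equation}\label{bound}
P(|S_N-\perm(A)|>t)\le\frac{3^M\Delta}{t^2N}.
\end{equation}
In particular, for $K,\epsilon>0$ and $N\ge K/\epsilon^2$, the error is at
most $\epsilon\sqrt{3^M\Delta}$ with probability at least $1-K^{-1}$.
\end{theorem}

This contains Theorem 1.5 of \cite{MY}, whose last assertion is stated with
$3^{2M}$ in place of $3^M$. The choice $D_1=D_2=\alpha I$ with
$\alpha\ge\|A\|$, for which $\Delta=\alpha^{2M}$, gives their Theorems 1.3
and 1.4. For $\alpha=\|A\|$ the error is $\epsilon(\sqrt3\|A\|)^M$.

The work in \cite{MY} lies in the identity $\langle\mu\rangle=\perm(A)$,
which is derived from Wick products, generating functions and Feynman
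diagrams. The shortest earlier route we know quotes the theorem of Isserlis
and Wick \cite{I}, which writes a Gaussian moment as a sum over pairings,
and discards the pairings that contribute zero. That route leaves the work
to the quoted theorem. We show that this step can be removed. Since the
$X_i$ are independent, they can be taken as coordinate directions, and the
identity then has a direct proof of a few lines (Lemma \ref{key}).

The idea comes from the usual proof of \eqref{glynn}, in which the product
is expanded and only the permutations survive \cite[Section 2]{AH}.
Berkowitz and Devlin \cite[Section 5]{BD} note that \eqref{glynn} holds for
any independent centered variables of variance one, Gaussians included.
Here the $Y_j$ need not be functions of the $X_i$, and our observation is
that the additional randomness does not disturb the argument. The second
moment bound for $\mu$ is already one line in \cite{MY}, and we keep it.

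Our lemma does not require the first $M$ factors to be Gaussian. This gives
a second estimator, with a smaller constant and an exact variance.

\begin{theorem}\label{sign}
With $A$ and $C$ as in Theorem \ref{main}, the random variable
\[
\nu=\Big(\prod_{i=1}^M\frac{\pi C_{ii}}{2}\Big)^{1/2}
\prod_{i=1}^M\sgn(X_i)\prod_{j=1}^M Y_j
\]
has expectation $\perm(A)$ and variance $(\pi/2)^M\Delta-\perm(A)^2$.
Theorem \ref{main} holds with $\nu$ in place of $\mu$ and $\pi/2$ in place
of $3$.
\end{theorem}

Section 2 recalls the textbook facts we use. Section 3 proves Theorem
\ref{main}, and Section 4 proves Theorem \ref{sign}. Section 5 compares the
proof with other approaches.

\section{Background}

A positive semidefinite $n\times n$ matrix $C$ is the Gram matrix of some
vectors $v_1,\dots,v_n\in\mathbb R^n$. If $g=(g_1,\dots,g_n)$ has
independent standard normal entries, then $(v_1\cdot g,\dots,v_n\cdot g)$
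has law $\mathcal N(0,C)$, whichever Gram vectors are chosen. Uncorrelated
jointly Gaussian variables are independent. Also
$\langle g_1^4\rangle=3$ and $\langle|g_1|\rangle=\sqrt{2/\pi}$.

Running times count arithmetic operations, square roots, comparisons and
standard normal samples at unit cost.

\section{The Algorithm and Analysis}

\subsection{The permanent as an expectation}

\begin{lemma}\label{key}
Let $g_1,\dots,g_n$ be independent random variables, where $n\ge M$. For
$i\le M$, let $U_i$ be a function of $g_i$ with $\langle U_i\rangle=0$, and
let $Y_1,\dots,Y_M$ be linear combinations of $g_1,\dots,g_n$. If all these
variables have finite moments of every order, then
\[
\langle U_1\cdots U_M\,Y_1\cdots Y_M\rangle
=\perm\big(\langle U_iY_j\rangle\big)_{i,j=1}^M .
\]
\end{lemma}

\begin{proof}
Both sides are linear in each $Y_j$, so we may assume $Y_j=g_{k_j}$ for all
$j$. Note that $\langle U_ig_k\rangle=0$ for $k\ne i$.

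If some $i\le M$ is missing from $k_1,\dots,k_M$, then both sides vanish:
on the left $U_i$ is centered and independent of the other factors, and on
the right row $i$ is zero. Otherwise $k_1,\dots,k_M$ is a permutation of
$1,\dots,M$, and both sides equal $\prod_{i=1}^M\langle U_ig_i\rangle$.
\end{proof}

\subsection{Error analysis}

\begin{proof}[Proof of Theorem \ref{main}]
Let $v_1,\dots,v_{2M}\in\mathbb R^{2M}$ be Gram vectors for $C$. The first
$M$ are pairwise orthogonal, because $D_1$ is diagonal. So there is an
orthonormal basis $e_1,\dots,e_{2M}$ with $v_i=\sqrt{C_{ii}}\,e_i$ for
$i\le M$ (normalize the nonzero ones and complete to a basis). Working in
this basis, we may take
\begin{equation}\label{coords}
X_i=\sqrt{C_{ii}}\,g_i,\qquad Y_j=v_{M+j}\cdot g,
\end{equation}
with $g_1,\dots,g_{2M}$ independent standard normal variables. Since
$\langle X_iY_j\rangle=A_{ij}$, Lemma \ref{key} with $U_i=X_i$ gives
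$\langle\mu\rangle=\perm(A)$.

The $X_i$ are independent of one another, and so are the $Y_j$. By the
Cauchy--Schwarz inequality,
\[
\langle\mu^2\rangle
\le\Big\langle\prod_{i=1}^M X_i^4\Big\rangle^{1/2}
   \Big\langle\prod_{j=1}^M Y_j^4\Big\rangle^{1/2}
=\prod_{i=1}^{2M}\big(3C_{ii}^2\big)^{1/2}=3^M\Delta .
\]
Thus $S_N$ has mean $\perm(A)$ and variance at most $3^M\Delta/N$, and
\eqref{bound} is Chebyshev's inequality. For the last assertion take
$t=\epsilon\sqrt{3^M\Delta}$ if $\Delta>0$. If $\Delta=0$, then
$S_N=\perm(A)$ almost surely. Finally, each sample requires $2M-1$
multiplications, so $S_N$ is computed in time $O(MN)$.
\end{proof}

\begin{remark}
The choice $D_1=D_2=\alpha I$ is allowed for every $A$ and every
$\alpha\ge\|A\|$, since the quadratic form of $C$ is then
\[
\alpha|x|^2+\alpha|y|^2+2x^TAy\ge\alpha(|x|-|y|)^2\ge0 .
\]
If the samples are not supplied, we factor $C$ in time $O(M^3)$ by the
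Cholesky algorithm, with pivoting if $C$ is singular. Each sample then
costs $O(M^2)$. This gives the total time $O(M^3+M^2N+MN)$ of \cite{MY}.
\end{remark}

\section{Adjusting the Estimator}

The first $M$ factors affect the expectation in Lemma \ref{key} only
through their covariances with the $Y_j$. We can therefore replace them by
variables of constant absolute value that have the same covariances.
Comparing a Gaussian variable with its sign in this way is familiar from
Gaussian rounding; see Alon and Naor \cite{AN}.

\begin{proof}[Proof of Theorem \ref{sign}]
In the coordinates \eqref{coords}, put
$U_i=\sqrt{\pi C_{ii}/2}\;\sgn(g_i)$, so that
$\nu=U_1\cdots U_MY_1\cdots Y_M$. Each $U_i$ is centered, and
$\langle U_ig_k\rangle=\sqrt{C_{ii}}\,\delta_{ik}=\langle X_ig_k\rangle$.
Hence $\langle U_iY_j\rangle=A_{ij}$, and Lemma \ref{key} gives
$\langle\nu\rangle=\perm(A)$. Since $U_i^2=\pi C_{ii}/2$ almost surely and
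the $Y_j$ are independent,
\[
\langle\nu^2\rangle=\prod_{i=1}^M\frac{\pi C_{ii}}{2}
\prod_{j=1}^M\langle Y_j^2\rangle=(\pi/2)^M\Delta .
\]
Chebyshev's inequality applies as before, and each sample again takes
$O(M)$ operations.
\end{proof}

\begin{remark}
A change of estimator is needed to improve the second moment bound. If
$A=D_1=D_2=I$, then $Y_i=X_i$ and $\langle\mu^2\rangle=3^M\Delta$. The gain
is in the worst case only: for $A=0$ we have $\langle\mu^2\rangle=\Delta$.
\end{remark}

\section{Discussion}

A self-contained proof of Theorem \ref{main} through the Isserlis--Wick
theorem must include a proof of that theorem, at least for the matrices
\eqref{C}. The known proofs differentiate the moment generating function
\cite{TZ}, use induction and Gaussian integration by parts \cite{B}, apply
the invariant theory of the orthogonal group \cite{MVV}, or reduce to
independent coordinates and match the even Gaussian moments with numbers of
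pairings \cite{S}. We share the reduction by linearity with the last of
these. In the basis \eqref{coords}, however, a surviving monomial contains
each of $g_1,\dots,g_M$ exactly twice and no other variable, so there are
no higher moments to evaluate and no pairings to count. Indeed, Lemma
\ref{key} uses no property of the Gaussian law, and it holds for
distributions for which the Isserlis--Wick formula is false. Glynn's
formula \eqref{glynn} is its special case $U_i=g_i=x_i$, $Y_j=(Ax)_j$.

We do not claim that either estimator improves on Gurvits's algorithm. If
$\Delta>0$, positivity of $C$ implies that $A'=D_1^{-1/2}AD_2^{-1/2}$ has
norm at most one, and $\perm(A)=\sqrt\Delta\,\perm(A')$. His algorithm
applied to $A'$ therefore estimates $\perm(A)$ within $\epsilon\sqrt\Delta$,
with high probability, in time $O(M^2/\epsilon^2)$. It spends $O(M^2)$
operations on each sample, whereas $\mu$ and $\nu$ need only $O(M)$ once
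the Gaussian sample is given.

\begin{thebibliography}{99}

\bibitem{AH} S. Aaronson and T. Hance, Generalizing and derandomizing
Gurvits's approximation algorithm for the permanent,
\emph{Quantum Inf. Comput.} 14 (2014), 541--559.

\bibitem{AN} N. Alon and A. Naor, Approximating the cut-norm via
Grothendieck's inequality, \emph{SIAM J. Comput.} 35 (2006), 787--803.

\bibitem{B} N. Berglund, Topics in Gaussian Wiener chaos expansion,
arXiv:2605.14630 (2026).

\bibitem{BD} R. Berkowitz and P. Devlin, A stability result using the
matrix norm to bound the permanent, arXiv:1606.07474 (2016).

\bibitem{Gl} D. G. Glynn, The permanent of a square matrix,
\emph{European J. Combin.} 31 (2010), 1887--1891.

\bibitem{G} L. Gurvits, On the complexity of mixed discriminants and
related problems, in \emph{Mathematical Foundations of Computer Science
2005}, Springer, 2005, 447--458.

\bibitem{I} L. Isserlis, On a formula for the product-moment coefficient of
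any order of a normal frequency distribution in any number of variables,
\emph{Biometrika} 12 (1918), 134--139.

\bibitem{JSV} M. Jerrum, A. Sinclair and E. Vigoda, A polynomial-time
approximation algorithm for the permanent of a matrix with nonnegative
entries, \emph{J. ACM} 51 (2004), 671--697.

\bibitem{MY} T. Mukerji and W.-S. Yang, Additive estimates of the permanent
using Gaussian fields, arXiv:2212.10672 (2022).

\bibitem{MVV} H. Z. Munthe-Kaas, O. Verdier and G. Vilmart, A short proof
of Isserlis' theorem, arXiv:2503.01588 (2025).

\bibitem{S} R. Speicher, Lecture notes on ``Random Matrices'',
arXiv:2009.05157 (2020).

\bibitem{TZ} L. Tubaro and M. Zanella, An introduction to Malliavin
calculus, arXiv:2502.07941 (2025).

\bibitem{V} L. G. Valiant, The complexity of computing the permanent,
\emph{Theoret. Comput. Sci.} 8 (1979), 189--201.

\end{thebibliography}

\end{document}
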